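# Global Analysis of Oja's Subspace Algorithm up to and beyond the Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**—Oja's subspace algorithm with a constant learning rate $\eta$ is analyzed globally, for any number of neurons and any positive definite autocorrelation matrix with largest eigenvalue $\lambda_1$. The initial weights range over an explicit region containing the unit ball. They need not be small, aligned with the eigenvectors, or close to a solution. It is shown that the weights converge to an orthonormal basis of a dominant eigenspace from almost all of these initial values if and only if $\eta\lambda_1\le1$. Past this threshold, for $\eta\lambda_1\le3/\sqrt2-1$, every solution still converges to an orbit of period at most two. Almost every solution converges to an explicit orbit which spans a dominant eigenspace exactly. The proof rests on a Lyapunov function which continues to decrease after the usual error function has ceased to do so.

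The subspace spanned by the weights is more robust still. It converges exponentially whenever $\eta\lambda_1\le1.21$ and, under a condition on the spread of the spectrum, even at rates for which the algorithm is chaotic. All the results apply to gradient descent for symmetric low-rank matrix factorization.

## I. INTRODUCTION

A neural network learns in finite steps, whereas learning rules are usually analyzed through differential equations. Such an analysis describes the limit of a vanishing learning rate. It does not tell how large the rate may be, or what the network learns when the rate is too large.

A basic example is the subspace rule of Oja [15], [16] and Williams [17]. With $n$ inputs, $k\le n$ neurons and input autocorrelation matrix $C$, its averaged form is

$$X_{t+1}=X_t+\eta\,(I-X_tX_t^T)CX_t,\qquad X_t\in\mathbb R^{n\times k}.\tag{1}$$

Letting $\eta\to0$ gives Oja's flow

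$$\dot X=(I-XX^T)CX.\tag{2}$$

Oja conjectured that the columns of $X$ become orthonormal and come to span the dominant eigenspace of $C$. Yan, Helmke and Moore [19] proved both conjectures for (2) by solving a Riccati equation for $XX^T$; see also [4]. That equation does not survive discretization. Karhunen [8] gave conditions for boundedness of the discrete rule, and the case $k=1$ of (1) is studied in [20], [21].

The same question arises in the training of linear networks. The flow (2) is a gradient flow [18], and the substitution $Z=C^{1/2}X$ turns (1) into gradient descent with step $\eta$ on

$$\tfrac14\|C-ZZ^T\|_F^2.\tag{3}$$

Small steps can be treated by descent and saddle-avoidance arguments [9]; see also [2]. The minimizers of (3) lose stability at $\eta\lambda_1=1$, the so-called edge of stability [5]. Chen and Bruna [3] proved that the scalar problem converges to a two-cycle for $1<\eta\lambda_1<3/\sqrt2-1$, and they observed two-cycles for matrices experimentally. Later work, mostly on models with several independent factors, covers rank one [14], initial values for which the iteration splits into scalar problems [6], [11], and the local bifurcation near a minimizer [12], [13]. We know of no global theorem beyond the edge for arbitrary rank and general initial values. The obstacles are that (3) no longer decreases and that $X_tX_t^T$ does not commute with $C$.

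This paper supplies such a theorem. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $C$, and let

$$\mathcal D=\{X\in\mathbb R^{n\times k}: XX^T<I+(\eta C)^{-1}\}.\tag{4}$$

This set contains every matrix of spectral norm at most one. Some restriction is necessary, since (1) is cubic and diverges from large initial values. Our main result is the following.

*If $\eta\lambda_1\le3/\sqrt2-1\approx1.121$, then $X_{2t}$ and $X_{2t+1}$ converge for every $X_0\in\mathcal D$. For almost every $X_0\in\mathcal D$,*

$$\lim_{t\to\infty}X_{t+1}X_t^T=\sum_{i=1}^k\min\Big(1,\frac1{\eta\lambda_i}\Big)v_iv_i^T,\tag{5}$$

*where $v_1,\dots,v_k$ are orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$.*

No eigenvalue gap is required. Thus Oja's first conjecture breaks down exactly at the edge of stability, while his second persists beyond it.

Section II proves boundedness and a monotonicity property of the singular values. In Section III, a generalized Rayleigh quotient is used to prove convergence of the subspace. These are finite-step counterparts of results in [19], which suggested them. Section IV constructs the Lyapunov function and proves convergence of the weights. Section V identifies the limits and gives two examples, and Section VI concludes.

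## II. BOUNDEDNESS AND SINGULAR VALUES OF SOLUTIONS

Throughout, $C$ is positive definite. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $Sp(X)$ for the column space of $X$. Symmetric matrices are ordered by positive semidefiniteness. A scalar in a matrix expression stands for that multiple of $I$. Put

$$\Gamma=\eta C,\quad A=I+\Gamma,\quad Y=\Gamma^{1/2}X,\quad P=YY^T,\quad K=A-P,\quad E=K-I=\Gamma-P.$$

The eigenvalues of $A$ are $a_i=1+\eta\lambda_i$, and $X\in\mathcal D$ if and only if $K>0$. Equation (1) becomes

$$Y_{t+1}=F(Y_t),\qquad F(Y)=KY=AY-YY^TY.\tag{6}$$

A subscript $+$ denotes evaluation at $F(Y)$, so that

$$P_+=KPK,\qquad K_+=K+P-KPK.$$

Two ranges of the learning rate will be considered.

*Assumption A:* $8a_1^3<27(a_1+a_n)$.

*Assumption B:* $a_1\le3/\sqrt2$.

The convex function $8x^3-27(x+1)$ is negative at $x=1$ and $x=2.21$. Hence Assumption A holds for every $C$ when $\eta\lambda_1\le1.21$, and in particular B implies A. When $\lambda_n/\lambda_1$ is close to one, Assumption A allows $\eta\lambda_1$ to approach $3\sqrt3/2-1\approx1.598$.

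The following identities take the place of the Riccati equation.

**Lemma 2.1:** For real $\tau,s$ and symmetric $Z$,

$$(1-\tau^2)(Z-KZK)=(I-\tau K)Z(I-\tau K)-(K-\tau)Z(K-\tau),\tag{7}$$

$$(1-s)^2(P_+-s\Gamma)=(K-s)(P-s\Gamma)(K-s)+sEB_sE,\tag{8}$$

where $B_s=K+1-2s-(1-s)P$.

*Proof:* Expansion gives (7). In (8), substitute $\Gamma=P+E$. The terms containing $P$ agree because
$$(K-s)P(K-s)-sEPE=(1-s)(KPK-sP).$$
The remaining terms agree because $(K-s)^2-E(K+1-2s)=(1-s)^2$. $\square$

**Theorem 2.1:** Under Assumption A, put $a=\max(a_1,3/\sqrt2)$ and $\alpha=a-4a^3/27$. Then $2\alpha>a_1-a_n$, and the following hold for $X_0\in\mathcal D$.

1) $X_t\in\mathcal D$ for all $t\ge0$.
2) $K_t\ge\alpha$ for all $t\ge3$. If $X_0X_0^T\le I$, this holds for all $t\ge0$.

Under Assumption B, $\alpha=1/\sqrt2$.

*Proof:* See the Appendix. $\square$

In particular, $X_t$ is bounded, and its rank is constant by (6). If $X_0$ has rank $r<k$, then $X_0Q=[X_0'\ \ 0]$ for some orthogonal $Q$, and $X_tQ=[X_t'\ \ 0]$, where $X_t'$ solves (1) with $r$ neurons. We therefore assume from now on, without loss of generality, that $X_0$ has full column rank.

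**Theorem 2.2:** Under Assumption B, let $X_0\in\mathcal D$. The ordered singular values satisfy

$$\sigma_i(X_{t+1})\ge\min\{\sigma_i(X_t),\,1/\sqrt2\},\qquad t\ge3,\quad 1\le i\le k.$$

*Proof:* Let $0<s<1/2$. From $P\le3/\sqrt2-K$ and $K\ge1/\sqrt2$ we obtain

$$B_s\ge(2-s)K+1-2s-\frac{3(1-s)}{\sqrt2}\ge(1-2s)\Big(1-\frac1{\sqrt2}\Big)>0.\tag{9}$$

Since $K-s$ is invertible, (8) shows that $P_+-s\Gamma$ has at least as many positive eigenvalues as $P-s\Gamma$. The latter matrix is congruent to $XX^T-s$. Hence the number of singular values exceeding $\sqrt s$ cannot decrease. $\square$

## III. CONVERGENCE OF THE SUBSPACE

Let $\Pi$ be the orthogonal projector onto $Sp(Y)$, and let $\rho=\operatorname{tr}(A\Pi)$ be the generalized Rayleigh quotient of this subspace. Although the weights may oscillate, $\rho$ does not.

**Lemma 3.1:** If $Y$ has full column rank and $K\ge\alpha>0$, then

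$$\rho_+-\rho\ge\tfrac12(2\alpha-a_1+a_n)\|\Pi_+-\Pi\|^2,\qquad \|A\Pi-\Pi A\|\le a_1\|\Pi_+-\Pi\|.\tag{10}$$

*Proof:* Let $[U\ U_\perp]$ be orthogonal with $Sp(U)=Sp(Y)$. Put
$$B=U^TKU\ge\alpha,\qquad \Xi=U_\perp^TKU=U_\perp^TAU,\qquad Z=\Xi B^{-1}.$$
Then $Sp(Y_+)=Sp(KU)$ has the orthonormal basis $U_+=(U+U_\perp Z)(I+Z^TZ)^{-1/2}$. With $\Sigma=I-(I+Z^TZ)^{-1}\ge0$, we have

$$\operatorname{tr}\Sigma=\|U_\perp^TU_+\|^2=\tfrac12\|\Pi_+-\Pi\|^2.$$

Using $\Xi=ZB$ gives

$$\begin{aligned}\rho_+&=\operatorname{tr}\big[(I+Z^TZ)^{-1}(U^TAU+Z^T\Xi+\Xi^TZ+Z^TU_\perp^TAU_\perp Z)\big]\\&\ge\rho+\operatorname{tr}\big[\Sigma\,(2B-U^TAU+a_n)\big].\end{aligned}$$

This proves the first inequality. Next, $\Xi=(U_\perp^TU_+)(U_+^TKU)$ and $0<K\le a_1$, so $\|\Xi\|\le a_1\|U_\perp^TU_+\|$. The second inequality follows from $\|A\Pi-\Pi A\|=\sqrt2\|\Xi\|$. $\square$

**Theorem 3.1:** Under Assumption A, let $X_0\in\mathcal D$. Then $Sp(X_t)$ converges exponentially to an invariant subspace $\mathcal S$ of $C$. Moreover, $\rho_t$ is nondecreasing for $t\ge3$, and for $t\ge0$ if $X_0X_0^T\le I$.

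*Proof:* Monotonicity follows from Theorem 2.1 and (10). Thus $\rho_t$ has a limit $\rho_\infty$, and $e_t=\|A\Pi_t-\Pi_tA\|\to0$. Below, $\gamma_1,\gamma_2,\dots$ are positive constants independent of $t$.

Let $Q_j$ be the spectral projectors of $A$, and put $\hat\Pi=\sum_jQ_j\Pi_tQ_j$. Then $0\le\hat\Pi\le I$ and

$$\operatorname{tr}(\hat\Pi-\hat\Pi^2)=\|\Pi_t-\hat\Pi\|^2\le\gamma_1e_t^2.$$

As $\hat\Pi$ commutes with $A$, we have $\rho_t=\operatorname{tr}(A\hat\Pi)=\sum a_i\pi_i$, where the $\pi_i$ are the eigenvalues of $\hat\Pi$ in a suitable order. Rounding $\pi_i$ to $0$ or $1$ changes it by at most $2\pi_i(1-\pi_i)$. Hence $\rho_t$ is within $\gamma_2e_t^2$ of the finite set of subset sums of the $a_i$. For large $t$ the nearest such sum is $\rho_\infty$, so (10) yields

$$\rho_\infty-\rho_t\le\gamma_2e_t^2\le\gamma_3(\rho_{t+1}-\rho_t).$$

Consequently $\rho_\infty-\rho_t$ decays exponentially, and by (10) so does $\|\Pi_{t+1}-\Pi_t\|$. The limit of $\Pi_t$ commutes with $A$; let $\mathcal S$ be its range. Finally, $Sp(X_t)=\Gamma^{-1/2}Sp(Y_t)$ and $\Gamma^{-1/2}\mathcal S=\mathcal S$. $\square$

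*Remark 3.1:* The constant in Assumption A is exact for monotonicity. Suppose the reverse strict inequality holds, $k=1$ and $a_1>a_n$. Take a generic $Y_0$ near $\sqrt{a_1/3}\,v_1$ in the plane of the extreme eigenvectors $v_1,v_n$. Then $X_0X_0^T\le I$, and $\|Y_1\|^2$ is close to $4a_1^3/27>(a_1+a_n)/2$. Therefore $\rho_2<\rho_1$.

## IV. CONVERGENCE OF THE WEIGHTS

In this section Assumption B is in force and $X_0\in\mathcal D$. We first reduce (6) to a square system.

Let the columns of $W$ be an orthonormal basis of $\mathcal S$, and put $\tilde Y_t=W^TY_t$ and $\tilde A=W^TAW$. By Theorem 3.1, $Y_t=W\tilde Y_t+O(\zeta^t)$ for some $\zeta\in(0,1)$. The error is orthogonal to $\mathcal S$, so $Y_t^TY_t=\tilde Y_t^T\tilde Y_t+O(\zeta^{2t})$. Hence

$$\tilde Y_{t+1}=(\tilde A-\tilde Y_t\tilde Y_t^T)\tilde Y_t+O(\zeta^{2t}).\tag{11}$$

For the rest of the section, $A,\Gamma,Y,P,K,E,F$ refer to this $k\times k$ system. It satisfies $I<A\le a_1$, and Lemma 2.1 applies to it.

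Let $\Omega$ be the set of limit points of $\tilde Y_t$. It is compact, and $F(\Omega)=\Omega$ by (11). Theorems 2.1 and 2.2 give

$$K\ge1/\sqrt2\quad\text{and}\quad P>0\qquad\text{on }\Omega.\tag{12}$$

Invariance of $\Omega$ improves these bounds considerably.

**Proposition 4.1:** Define $\kappa\in[1,\sqrt2]$ by $\kappa+\kappa^{-1}=\max(2,a_1)$. Then on $\Omega$,

$$\kappa^{-1}\le K\le\kappa,\qquad\tfrac12\Gamma\le P\le\tfrac43\Gamma.\tag{13}$$

*Proof:* See the Appendix. $\square$

The error $\|E\|^2$ cannot serve as a Lyapunov function. Already for $n=k=1$ and $\eta\lambda_1=1$ one has $E_+=-E+E^2+E^3$, so $|E|$ increases when $E$ is small and negative. We use instead

$$\mathcal V(Y)=\|K+K^{-1}-A\|^2.\tag{14}$$

Its decrease is governed by $\Delta=K_+-K^{-1}$. This matrix measures the failure of two-periodicity, since

$$F^2(Y)-Y=\Delta KY.\tag{15}$$

**Proposition 4.2:** There is $\gamma>0$ such that, in a neighborhood of $\Omega$,

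$$\mathcal V(Y)-\mathcal V(F(Y))\ge\gamma\|\Delta\|^2,\qquad\|\nabla\mathcal V(Y)\|\le\gamma^{-1}\|\Delta\|.\tag{16}$$

*Proof:* Put $L=K_+$, $N=K-L^{-1}$ and $R=K+K^{-1}-A=K^{-1}-P$. Direct multiplication gives

$$\Delta=KRK-R=K^{-1}NL,\qquad NLN=K\Delta K-N,\qquad R_+-R=\Delta-N.\tag{17}$$

The differential of $\mathcal V$ is
$$2\langle R,\,dK-K^{-1}dK\,K^{-1}\rangle=2\langle K^{-1}\Delta K^{-1},dK\rangle,$$
which proves the gradient bound.

From (17) and $P=K^{-1}-R$,

$$\operatorname{tr}(PNLN)=\langle\Delta,N\rangle-\langle R+\Delta,\Delta\rangle+\langle R,N\rangle.$$

Inserting this in $\mathcal V-\mathcal V_+=2\langle R,N-\Delta\rangle-\|\Delta-N\|^2$ yields the exact formula

$$\mathcal V-\mathcal V_+=\|\Delta\|^2-\|N\|^2+2\operatorname{tr}(PNLN).\tag{18}$$

Let $G=I-E^2=K(I-E)$. Since $\Delta=\Delta^T=LNK^{-1}$, we have $\langle\Delta,GN\rangle=\operatorname{tr}[(I-E)NLN]$. Completing the square in (18) gives

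$$\mathcal V-\mathcal V_+=\|\Delta-GN\|^2+q_Y(N),\tag{19}$$

where, for symmetric $S$,

$$q_Y(S)=2\operatorname{tr}[(I+P-E)SLS]-\operatorname{tr}[(I+G^2)S^2].$$

We claim that $q_Y$ is positive definite for $Y\in\Omega$. By (13),

$$P-E=2P-\Gamma\ge0,\qquad P+4E=4\Gamma-3P\ge0.\tag{20}$$

Also $L\ge1/\sqrt2>7/10$, because $F(Y)\in\Omega$. Therefore $\operatorname{tr}[(P-E)SLS]\ge\frac7{10}\operatorname{tr}[(P-E)S^2]$, and

$$q_Y(S)\ge2\operatorname{tr}(HS^2),\qquad H=\tfrac7{10}(P-E)+L-I+E^2-\tfrac12E^4.$$

Using $L-I=E-EP-PE-EPE$ and $\Gamma=P+E$, one checks by expansion that

$$\begin{aligned}H={}&\tfrac12(I-\tfrac65E)(P-E)(I-\tfrac65E)+\tfrac15(I-2E)(P+4E)(I-2E)\\&+E\big(3+\tfrac1{25}E-\tfrac12E^2-\tfrac{63}{25}\Gamma\big)E.\end{aligned}\tag{21}$$

The first two terms are positive semidefinite by (20). Since $-\frac12\le E\le\frac12$ and $\Gamma\le\frac98$, the middle factor of the third term is at least

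$$3-\tfrac1{50}-\tfrac18-\tfrac{567}{200}=\tfrac1{50}.$$

Thus $v^THv>0$ if $Ev\ne0$. If $Ev=0$ and $v\ne0$, then $v^THv=\frac7{10}v^TPv>0$. This proves the claim.

By compactness, $q_Y$ is uniformly positive definite near $\Omega$. The first inequality in (16) now follows from (19) and $\Delta=K^{-1}NL$. $\square$

We can now prove the first half of the main result. The last step adapts the Łojasiewicz argument of [1].

**Theorem 4.1:** Under Assumption B, the sequences $X_{2t}$ and $X_{2t+1}$ converge for every $X_0\in\mathcal D$.

*Proof:* Let $\Delta_t$ be the value of $\Delta$ at $\tilde Y_t$. Put
$$d_t=\|\Delta_t\|+\zeta^t,\qquad u_t=\mathcal V(\tilde Y_t)+c\,\zeta^{2t}.$$
If the constant $c$ is large enough, (11) and (16) give

$$u_t-u_{t+1}\ge\gamma_4d_t^2$$

for all large $t$. Hence $u_t$ eventually decreases strictly to a limit $u_\infty$, and $\mathcal V=u_\infty$ on $\Omega$.

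The Łojasiewicz inequality states that a function $f$, real analytic near $z$, satisfies $|f-f(z)|^\theta\le\mathrm{const}\cdot\|\nabla f\|$ near $z$ for some $\theta\in[\frac12,1)$; see [1]. By compactness, one exponent and one constant serve for $\mathcal V$ near all of $\Omega$. With (16) and $2\theta\ge1$, this gives $(u_t-u_\infty)^\theta\le\gamma_5d_t$ for large $t$. By concavity,

$$(u_t-u_\infty)^{1-\theta}-(u_{t+1}-u_\infty)^{1-\theta}\ge(1-\theta)\frac{u_t-u_{t+1}}{(u_t-u_\infty)^\theta}\ge\gamma_6d_t.$$

Thus $\sum d_t<\infty$. By (11) and (15), $\sum\|\tilde Y_{t+2}-\tilde Y_t\|<\infty$. The result follows from $Y_t-W\tilde Y_t\to0$. $\square$

**Corollary 4.1:** If $\eta\lambda_1\le1$, then $X_t$ converges to a matrix with orthonormal columns for every full-rank $X_0\in\mathcal D$. The convergence is exponential if $\eta\lambda_1<1$.

*Proof:* Here $\kappa=1$, so $K=I$ and $P=\Gamma$ on $\Omega$. The two limits in Theorem 4.1 therefore coincide, and the common limit satisfies $\bar X\bar X^T=WW^T$. Moreover,

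$$E_{t+1}=E_t-\Gamma E_t-E_t\Gamma+O(\|E_t\|^2+\zeta^{2t}).$$

For $\eta\lambda_1<1$ the linear part is a strict contraction. Hence $E_t$ decays exponentially, and so does $\tilde Y_{t+1}-\tilde Y_t=E_t\tilde Y_t+O(\zeta^{2t})$. $\square$

## V. CHARACTERIZATION OF LIMITING SOLUTIONS

We return to the original coordinates and write $\bar Y=\lim Y_{2t}$.

**Proposition 5.1:** Under the hypotheses of Theorem 4.1, $\mathcal S$ is an orthogonal sum of lines and planes which are invariant under $A$ and under the value of $K$ at $\bar Y$. Each is of one of the following types.

1) A line on which $A=\mu$ and $P=P_+=\mu-1$.
2) A line on which $A=\mu>2$, and $P,P_+$ are the two roots of $p^2-\mu p+1=0$.
3) A plane on which, in an orthonormal basis,
$$A=\begin{bmatrix}\mu&r\\r&\mu\end{bmatrix},\qquad K=\begin{bmatrix}x&0\\0&x^{-1}\end{bmatrix},$$
with $r>0$, $1<x\le\sqrt2$ and $\mu=x+x^{-1}$.

In all cases $K_+=K^{-1}$.

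*Proof:* On $\mathcal S$ we have $\Delta=0$, so $K_+=K^{-1}$ and $KRK=R$ by (17). Thus $R$ maps the $x$-eigenspace of $K$ into the $x^{-1}$-eigenspace. Recall that $A=K+K^{-1}-R$.

For $x=1$, diagonalizing $R$ gives lines of type 1. For $x>1$, take a singular value decomposition of the block of $R$ joining the two eigenspaces. Each nonzero singular value gives a plane of type 3. On the remaining lines $R=0$, so $P=K^{-1}$ and $P_+=K$, which is type 2. $\square$

Call a fixed point of a map *unstable* if the derivative there has an eigenvalue of modulus greater than one. We need the following form of the standard saddle-avoidance principle (cf. [9]), which does not require invertibility.

**Lemma 5.1:** Let $\Phi$ be a polynomial self-map of a Euclidean space whose Jacobian determinant is not identically zero. The points whose orbits converge to unstable fixed points of $\Phi$ form a null set.

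*Proof:* See the Appendix. $\square$

The lemma applies to $F$ and $F^2$, since $DF(0)$ is multiplication by $A$. We shall also use the following consequence of (6): if $Av=\nu v$, $Y^Tv=0$ and $Y^TYw=pw$, then

$$DF(Y)[vw^T]=(\nu-p)\,vw^T.\tag{22}$$

**Theorem 5.1:** Let Assumption B hold. For almost every $X_0\in\mathcal D$ there are orthonormal eigenvectors $v_1,\dots,v_k$ of $C$ for $\lambda_1,\dots,\lambda_k$, an orthonormal basis $w_1,\dots,w_k$ of $\mathbb R^k$, and signs $\epsilon_i=\pm1$ such that

$$X_t-\sum_{i=1}^ks_i(t)\,v_iw_i^T\longrightarrow0,$$

where $s_i(t)>0$ and

$$s_i(t)^2=\begin{cases}1,&\eta\lambda_i\le1,\\[4pt]\dfrac{a_i+(-1)^t\epsilon_i\sqrt{a_i^2-4}}{2\eta\lambda_i},&\eta\lambda_i>1.\end{cases}\tag{23}$$

In particular, (5) holds.

*Proof:* By Theorem 4.1 and Lemma 5.1, we may assume that $\bar Y$ is not an unstable fixed point of $F^2$.

The matrices with columns in $\mathcal S$ form an $F$-invariant linear space. On it, $Y\mapsto YY^T$ is a submersion at $\bar Y$ onto the symmetric operators on $\mathcal S$, and it carries $F$ to $\Psi(P)=(A-P)P(A-P)$. Hence every eigenvalue of the derivative of $\Psi^2$ at $\bar Y\bar Y^T$ is an eigenvalue of the derivative of $F^2$ at $\bar Y$. The map $\Psi$ preserves the block structure of Proposition 5.1, and

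$$D\Psi(P)[S]=KSK-SPK-KPS.\tag{24}$$

Consider a block of type 3, and let $J$ interchange its two coordinates. Then $JAJ=A$ and $P_+=JPJ$. On this block, $\Psi^2$ is the square of the map $P\mapsto J\Psi(P)J$, which fixes $P$. By (24), the derivative of the latter map in the coordinates $(S_{11},S_{22},S_{12})$ is $-T$, where

$$T=\begin{bmatrix}0&2-x^{-2}&2r/x\\2-x^2&0&2rx\\r/x&rx&1\end{bmatrix}.$$

The entries of $T$ are nonnegative because $1<x^2\le2$, and $(T^2)_{33}=1+2r^2(x^2+x^{-2})>1$. Hence $T^2$ has spectral radius greater than one, and type 3 is excluded.

On a line of type 1, (24) is multiplication by $3-2\mu$. This excludes $\mu>2$. Consequently

$$\bar Y=\sum_i\sqrt{p_i}\,v_iw_i^T,\qquad F(\bar Y)=\sum_i\sqrt{p_i'}\,v_iw_i^T,\qquad Av_i=\mu_iv_i,$$

where the $i$th line is of type 1 if $\mu_i\le2$ and of type 2 otherwise. In both cases $\mu_i-p_i$ and $\mu_i-p_i'$ are positive, with product one.

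If the $\mu_i$ were not the $k$ largest eigenvalues of $A$, there would be an eigenvector $v\perp\mathcal S$ with eigenvalue $\nu>\mu_i$ for some $i$. By (22), the derivative of $F^2$ at $\bar Y$ would have the eigenvalue $(\nu-p_i)(\nu-p_i')>1$, which is excluded. Thus $\mu_i=a_i$ after reordering, and (23) follows from $X=\Gamma^{-1/2}Y$. Finally, $s_i(t)s_i(t+1)=\min(1,1/(\eta\lambda_i))$, which gives (5). $\square$

**Theorem 5.2:** The solution of (1) converges to an orthonormal basis of a dominant eigenspace for almost every $X_0\in\mathcal D$ if and only if $\eta\lambda_1\le1$. For any $\eta$ with $\eta\lambda_1>1$, it converges only for a null set of $X_0\in\mathbb R^{n\times k}$.

*Proof:* Sufficiency is contained in Theorem 5.1. Now let $a_1>2$. By Lemma 5.1, it is enough to show that every fixed point $Y$ of $F$ is unstable.

Since $\Gamma Y=PY$, we can write $Y=\sum\sqrt{\mu_i-1}\,u_iw_i^T$ with orthonormal families $u_i,w_i$ and $Au_i=\mu_iu_i$. If some $\mu_i=a_1$, then $u_iw_i^T$ is an eigenvector of $DF(Y)$ with eigenvalue $3-2a_1<-1$. Otherwise the top eigenspace of $A$ is orthogonal to $Sp(Y)$, and every eigenvalue $p$ of $Y^TY$ is less than $a_1-1$. Then (22) gives the eigenvalue $a_1-p>1$. $\square$

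Under Assumption A alone, the weights may have no simple limiting behavior. The limiting subspace can nevertheless be identified in several cases, the last of which uses the rank condition of [19, Theorem 5.1].

**Theorem 5.3:** Let Assumption A hold, let $\lambda_k>\lambda_{k+1}$, and put $V_k=[v_1\ \cdots\ v_k]$. Then $Sp(X_t)$ converges exponentially to $Sp(V_k)$ in each of the following cases.

1) $k=1$, $X_0\in\mathcal D$ and $v_1^TX_0\ne0$.
2) $X_0X_0^T\le I$ and $\rho_0>\rho^*$, where $\rho^*=a_1+\dots+a_{k-1}+a_{k+1}$.
3) $X_0=\varepsilon Z$, where $\operatorname{rank}(V_k^TZ)=k$ and $\varepsilon>0$ is sufficiently small.

*Proof:* We identify the limit in Theorem 3.1. For $k=1$, each step multiplies $v_i^TY$ by $a_i-\|Y\|^2$. This factor is positive for $i=1$, because $K>0$. For $t\ge3$ we have $\|Y_t\|^2\le a_1-\alpha<(a_1+a_n)/2$, so it is also the largest in modulus. The limiting eigenvector is therefore not orthogonal to $v_1$, which proves 1).

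Every $k$-dimensional invariant subspace other than $Sp(V_k)$ has Rayleigh quotient at most $\rho^*$. Hence 2) follows from monotonicity.

For 3), the rank condition gives $Sp(A^t\Gamma^{1/2}Z)\to Sp(V_k)$. Fix $t$ for which this subspace has Rayleigh quotient above $\rho^*$. Since $Y_t=\varepsilon A^t\Gamma^{1/2}Z+O(\varepsilon^3)$, we have $\rho_t>\rho^*$ and $X_0X_0^T\le I$ for small $\varepsilon$. Monotonicity applies again. $\square$

**Example 1:** Let $C=\operatorname{diag}(65,63,30,6)$, $k=3$ and $\eta=1/60$. Assumption B holds, and two eigenvalues lie beyond the edge. For almost every $X_0\in\mathcal D$, the matrix $X_tX_t^T$ is asymptotically diagonal. Its first entry alternates between $16/13$ and $9/13$, its second alternates between $25/21$ and $16/21$, and the others tend to $1$ and $0$. For the flow (2), $XX^T$ tends to $\operatorname{diag}(1,1,1,0)$. The larger rate thus yields the same subspace and also singles out the two leading eigenvectors within it.

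**Example 2:** Let $\eta C=\operatorname{diag}(1.5,1.45,1.2)$ and $k=2$. Assumption A holds, since $125<126.9$. Solutions with $P=\operatorname{diag}(p,1.45,0)$ obey $p_+=p(2.5-p)^2$. This maps $[0,2.5]$ into itself and sends

$$0.15\mapsto0.828\ldots\mapsto2.314\ldots\mapsto0.079\ldots.$$

By the theorem of Li and Yorke [10], an interval map with $f^3(p)\le p<f(p)<f^2(p)$ for some $p$ has orbits of every period and an uncountable scrambled set. The algorithm is therefore chaotic in this sense on $\mathcal D$. Yet $Sp(X_t)$ converges exponentially for every $X_0\in\mathcal D$, and its limit is the dominant plane in cases 2) and 3) of Theorem 5.3.

## VI. CONCLUSIONS

The averaged subspace algorithm (1) has been analyzed at finite learning rates on the whole region $\mathcal D$. The findings are as follows.

1) Almost-everywhere convergence to an orthonormal basis of a dominant eigenspace holds exactly for $\eta\lambda_1\le1$.
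2) For $\eta\lambda_1\le3/\sqrt2-1$, every solution converges to an orbit of period at most two, whatever the rank and the spectrum.
3) In that range, almost every solution learns a dominant eigenspace exactly, and its limiting singular values are given by (23).
4) The subspace converges exponentially throughout the range of Assumption A, which includes chaotic cases.

The constant $3/\sqrt2-1$ is not claimed to be optimal. The scalar two-cycle remains attracting up to $\sqrt5-1$ [7], [14], and we have not closed this gap for matrices. For $k>1$, we also leave open whether the limiting subspace is dominant for almost every initial value under Assumption A alone.

## APPENDIX

*Proof of Theorem 2.1:* If $a=a_1$, the inequality $2\alpha>a_1-a_n$ is Assumption A. Otherwise $2\alpha=\sqrt2>a_1-1$.

Write $\varphi(\beta)=\beta-4\beta^3/27$. This function decreases for $\beta>3/2$, and $\alpha=\varphi(a)\le1/\sqrt2$. Suppose that $\beta-g\le A\le\beta$, where $\beta>3/2$ and $0\le g<\beta$. We have $K_+=A-KAK+K^3$ and

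$$x^3-\beta x^2+\beta=\varphi(\beta)+(x-\tfrac23\beta)^2(x+\tfrac13\beta).$$

Applying (7) with $Z=\beta-A$ gives, for $|\tau|<1$,

$$K_+\ge\varphi(\beta)+(K-\tfrac23\beta)^2(K+\tfrac13\beta)-\frac g{1-\tau^2}(I-\tau K)^2.$$

The choice $\tau=3/(2\beta)$ shows that

$$K\ge x_0:=\frac{9g}{4\beta^2-9}-\frac\beta3\quad\Longrightarrow\quad K_+\ge\varphi(\beta).\tag{25}$$

Choosing $\tau=1/2$ and minimizing $\beta(x-\frac23\beta)^2-g(x-2)^2$ over $x$ shows that

$$K\ge0\quad\Longrightarrow\quad K_+\ge x_1:=\varphi(\beta)-\frac{\beta g}{3(\beta-g)}\big(2-\tfrac23\beta\big)^2.\tag{26}$$

Suppose first that $a\le9/4$. For $(\beta,g)=(\frac94,\frac54)$ we have $x_0=\frac14$, $x_1=\frac{21}{64}$ and $\varphi(\beta)=\frac9{16}$. Thus $K_1\ge\frac{21}{64}$ and $K_2\ge\frac9{16}$. Next take $(\beta,g)=(a,a-1)$. The corresponding $x_0$ decreases with $a$ and equals $\sqrt2-1$ at $a=3/\sqrt2$. Hence $K\ge\frac12$ implies $K_+\ge\alpha\ge\frac9{16}$, and so $K_t\ge\alpha$ for $t\ge3$.

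Suppose now that $a>9/4$. Then $0<\alpha<\frac9{16}$ and $a<3$. Take $(\beta,g)=(a,2\alpha)$, so that $g<\beta/2$. Then

$$x_0\le\tfrac85\alpha-\tfrac34<\tfrac23\alpha,\qquad x_1\ge\alpha-\tfrac16g=\tfrac23\alpha.$$

Hence $K_1\ge\frac23\alpha$, and $K_t\ge\alpha$ for $t\ge2$.

In both cases $K\ge\alpha$ implies $K_+\ge\alpha$. If $X_0X_0^T\le I$, then $K_0\ge I\ge\alpha$, which gives the remaining assertion. $\square$

*Proof of Proposition 4.1:* Put $\beta=\kappa+\kappa^{-1}$, so that $A\le\beta$. Use (7) with $Z=P$, and write $P=(\beta-K)-(\beta-A)$ in its last term. This gives

$$\begin{aligned}(1-\tau^2)(K_+-\tau)={}&(I-\tau K)P(I-\tau K)+(K-\tau)(\beta-A)(K-\tau)\\&+(K-\tau)h_\tau(K),\end{aligned}\tag{27}$$

where $h_\tau(x)=1-\tau^2-(x-\tau)(\beta-x)$. Let $m$ and $M$ be the smallest and largest eigenvalues of $K$ attained on $\Omega$. Then $1/\sqrt2\le m\le M\le\beta$.

Let $\tau\in\{m,M\}$ with $\tau\ne1$. We claim that $(x-\tau)h_\tau(x)$ cannot be positive for all $x\in[m,M]\setminus\{\tau\}$. Suppose it is. Since $F(\Omega)=\Omega$, there are $Y\in\Omega$ and $v\ne0$ with $K_+v=\tau v$. All three terms on the right of (27) are positive semidefinite, so each annihilates $v$. The third gives $Kv=\tau v$. The first then gives $v^TPv=0$, contradicting (12). This proves the claim.

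As $h_M$ decreases on $[m,M]$, the claim gives $h_M(m)\ge0$ when $M>1$. That is,

$$(M-m)(\beta-m)\ge M^2-1,\tag{28}$$

and this is trivially true when $M\le1$.

Suppose that $m<1/\kappa$. Then $m<1$ and $\beta<m+1/m$, so (28) gives $M\le1/m$. By the claim, some $x\in[m,M]$ has $h_m(x)\le0$. Necessarily $x>m$, and so

$$0<(x-m)(m+m^{-1}-x)-(1-m^2)=(x-2m)(m^{-1}-x).$$

This is impossible, because $x\le1/m\le2m$. Hence $m\ge1/\kappa$. Now (28) gives $\kappa(M-1/\kappa)\ge M^2-1$, that is, $M\le\kappa$.

It remains to bound $P$. Let $s>0$ be the smallest eigenvalue of $\Gamma^{-1}P$ attained on $\Omega$, and suppose that $s<1/2$. Choose $Y\in\Omega$ and $v\ne0$ with $(P_+-s\Gamma)v=0$. By (9), $B_s>0$, so both terms on the right of (8) are positive semidefinite and annihilate $v$. The second gives $Ev=0$. The first then gives $(1-s)^3v^TPv=0$, contradicting (12).

Finally, let $s$ be the largest such eigenvalue, and suppose that $s>4/3$. Then

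$$B_s\le K+1-2s+(s-1)\Big(\frac3{\sqrt2}-K\Big).$$

The right side decreases with $s$. At $s=4/3$ it equals

$$\frac23K-\frac53+\frac1{\sqrt2}\le\frac13\Big(\frac7{\sqrt2}-5\Big)<0.$$

Both terms on the right of (8) are now negative semidefinite, and the same contradiction results. $\square$

*Proof of Lemma 5.1:* Let $z$ be an unstable fixed point and $T=D\Phi(z)$. Split the space into the $T$-invariant subspaces $\mathcal U\ne0$ and $\mathcal W$ belonging to the eigenvalues of modulus $>1$ and $\le1$, respectively. For small $\varepsilon>0$, choose norms with $|Tu|\ge(1+3\varepsilon)|u|$ on $\mathcal U$ and $|Tw|\le(1+\varepsilon)|w|$ on $\mathcal W$. Use their maximum on the whole space, and take a closed ball about $z$ on which $\Phi-T$ is $\varepsilon$-Lipschitz.

If two points of the ball differ by $u+w$ with $|u|\ge|w|$, their images differ by $u'+w'$ with

$$|u'|\ge(1+2\varepsilon)|u|\ge|w'|.$$

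Hence the closed set of points whose orbits remain in the ball meets each translate of $\mathcal U$ at most once. It is null by Fubini's theorem.

The interiors of countably many such balls cover all the unstable fixed points. An orbit converging to one of these points eventually stays in one of the balls. Since $\Phi$ is a local diffeomorphism off a null set, preimages of null sets are null, and the lemma follows. $\square$
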